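# Asymptotic achievability of the MSR point is undecidable for racks of unequal sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact repair of one storage node when the nodes are placed in racks of arbitrary sizes, traffic inside a rack is free, and every other rack may help. If the racks are equal, the mincut bound at minimum storage (the MSR point) is known to be attained.

In this paper, it is proved that no algorithm decides, from the reconstruction parameter $k$ and the list of rack sizes, whether exact repair can approach this point arbitrarily closely. This holds for arbitrary codes and for linear codes. The proof encodes any integer polymatroid in a list of rack sizes and then applies results of Kühne and Yashfe. It also gives rack sizes for which all codes stay away from the MSR point, and others for which linear codes approach it only in characteristic two. On the positive side, for every list of sizes there is a linear MDS code whose repair bandwidth exceeds the bound by less than the content of two nodes.

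## I. Introduction

A regenerating code stores a file on $n$ nodes, so that any $k$ of them recover it and a failed node can be rebuilt with little traffic [3]. In a data center, the expensive traffic is the one between racks. Gastón, Pujol and Villanueva brought this fact into the theory. They considered two racks, of sizes $n_1$ and $n_2$ [1], and later any number of racks [2]. From information flow graphs they derived a tradeoff between storage and bandwidth, together with its Minimum Storage Regenerating (MSR) point.

Information flow graphs describe functional repair, where the new node need not store the lost data. The natural next question is whether exact repair can be as cheap. When traffic inside a rack is free and all racks have the same size, the answer at the MSR point is yes [10], [11].

We keep the free traffic inside the racks, let all other racks help, and return to arbitrary rack sizes. An instance is then only a list of integers $(k;n_1,\dots,n_\rho)$, and its mincut bound is the value of a linear program. We show that it is undecidable whether exact-repair codes can approach this bound for all nodes simultaneously. In particular, the MSR point of some instances is out of reach even for nonlinear codes with unbounded node size. We also show that the bound can always be met up to an additive loss of less than two node contents.

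The paper has the following structure. Section II recalls the previous models and the results that we use. Section III defines the model with arbitrary rack sizes and proves that it encodes polymatroid representation problems. Section IV derives the consequences and gives the nearly optimal codes. Section V contains the conclusions.

## II. Previous models

### A. Basic model

In the model of Dimakis et al. [3], a file of size $M$ is stored on nodes of size $\alpha$, and a newcomer downloads data from $d$ helpers. At the MSR point, $\alpha=M/k$ and the bandwidth is $d\alpha/(d-k+1)$. Exact repair approaches this point asymptotically [4], and even attains it with finite node size [5]. The same is true with unequal downloads from the helpers [12].

Gaps between exact and functional repair are known in other regimes: at interior points of the tradeoff [6], with fewer than $k$ selected helpers [13], and at minimum bandwidth in a clustered model [14].

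### B. Models with costs and racks

Akhlaghi et al. [7] divide the nodes into a fixed cheap set and a fixed expensive set. In the rack model [1], [2], and in the clustered model of [8], a helper is cheap when it lies in the rack of the newcomer.

Hu, Lee and Zhang [9] and Hou et al. [10] take the cheap cost to be zero and let each helper rack combine the contents of its nodes. For $\rho$ racks of size $u\le k$, all of which help, the MSR bandwidth is $(\rho-1)\alpha/(\rho-\lfloor k/u\rfloor)$. Chen and Barg [11] attain it for all parameters. These are the results closest to ours, and they assume equal racks.

### C. Polymatroids

An *integer polymatroid* on a finite set $E$ is a monotone submodular function $h:2^E\to\mathbb Z$ with $h(\emptyset)=0$. It is *almost entropic* if it is a limit of joint entropy functions of random variables indexed by $E$. The set of all such limits is a closed convex cone [20], so it contains conditional entropy functions.

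An *arrangement* is a finite-dimensional vector space $V$ with subspaces $V_t$, $t\in E$. Its rank function is $T\mapsto\dim\sum_{t\in T}V_t$. Let $\mathcal F$ be a nonempty set of finite fields. We call $h$ *almost linear over $\mathcal F$* if it is a limit of positive multiples of rank functions of arrangements over fields in $\mathcal F$.

Yashfe [19, Theorem 1] proved that recognizing almost entropic matroids is undecidable. His proof [19, Section 7] takes its positive instances from Kühne and Yashfe [18], and we use the result in the form that this proof establishes.

**Theorem A** ([18], [19]). *There are a finitely presented group with unsolvable word problem and an algorithm that assigns a finite set of matroids to each word, with the following properties. If the word is nontrivial, one of the matroids is almost linear over the set of all finite fields. If the word is trivial, none of them is almost entropic.*

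Arbitrary fields are allowed in [18]. This makes no difference, since the rank function of any arrangement also occurs over some finite field [23].

The idea of encoding matroids and entropy functions in coding problems comes from network coding [15], [16], where solvability is undecidable [17]. Those reductions choose the graph, the capacities and the demands. Here none of them can be chosen: every $k$ nodes must recover the file, and the code decides how much each rack sends.

## III. Rack model with arbitrary sizes

### A. The model and its MSR point

A *layout* is a list $(k;n_1,\dots,n_\rho)$ of positive integers with $k<n=\sum_j n_j$, where rack $j$ has $n_j$ nodes. Put $r=n-k$. For a set $J$ of racks, write $n(J)=\sum_{j\in J}n_j$, and use the same notation for other vectors. The set $J$ is *covering* if $n(J)\ge r$. We write $x^+=\max\{x,0\}$.

The file is uniform on a finite set. Sizes are logarithms of alphabet sizes, in units such that $M=k$. A *code* stores on each node a function of the file of size at most $\alpha$, and any $k$ nodes determine the file. Thus $\alpha\ge1$, with equality for MDS codes.

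When a node of rack $v$ fails, each rack $j\ne v$ sends a function of its content. The lost content must be a function of these messages and of the other nodes of rack $v$. The *bandwidth* of the node is the total size of the messages. A code is *linear* over a field if all these maps are linear.

Define

$$\gamma_v=\min\Big\{\sum_{j\ne v}\beta_j\ :\ \beta\ge0,\ \ \beta(J)\ge1\text{ for every covering }J\text{ with }v\notin J\Big\}.\tag{1}$$

We say that *the MSR point is achievable* if there is a sequence of codes in which $\alpha\to1$ and, for every $v$, the bandwidth of every node of rack $v$ tends to $\gamma_v$.

Given a sequence of codes with $\alpha\to1$, we pass to a subsequence along which all joint entropies of contents and messages converge. From now on, $H$ denotes the limit. It satisfies the Shannon inequalities, and any $i$ nodes have entropy $\min\{i,k\}$. The first proposition is the usual mincut argument [3], [11].

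**Proposition 1.** *The limiting entropies of the messages that repair a node of rack $v$ are feasible for (1). With functional repair, $\alpha=1$ and all the bandwidths $\gamma_v$ are attained.*

*Proof:* Let $J$ be covering with $v\notin J$. There are at most $k$ nodes outside $J$, so they are independent. The failed node is determined by the others among them and by the messages from $J$. Hence these messages have entropy at least $1$.

For functional repair, start with a linear MDS code with $\ell$ symbols per node, and take optimal solutions of (1) with all $\beta_j\ell$ integers. Rack $j$ sends $\beta_j\ell$ generic combinations of its symbols. The newcomer stores $\ell$ generic combinations of these and of the symbols in its own rack.

Fix $k-1$ survivors. Each of the other $r$ survivors determines the $\ell$ missing dimensions of the file. Either one of them lies in rack $v$, or their racks form a covering set that avoids $v$. In both cases the newcomer obtains these dimensions. The determinants involved have bounded degree, so one large field serves for all repairs. ∎

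The next proposition relates the repairs of different nodes. Choose distinct racks $G_t$, $t\in E$, and one node in each. Let $O$ be the set of the remaining racks, and assume that $O$ is covering. Let $S_j^t$ be the message from rack $j$ to the chosen node of $G_t$. For $j\in O$ and $\emptyset\ne T\subseteq E$, put $f_j^T=H(S_j^t:t\in T)$.

**Proposition 2.** *There are numbers $w(T)$ such that, for every $J\subseteq O$:*

1. *$w(T)\le f^T(J)+(r-n(J))^+$;*
2. *if $J$ is covering and $f^{\{t\}}(J)=1$ for all $t\in T$, then $w(T)=f^T(J)$.*

*Proof:* Let $Y$ be the content of all the racks $G_t$, and let $S_J^T=(S_j^t)_{j\in J,\,t\in T}$. Define

$$w(T)=f^T(O)-H(S_O^T\mid Y),\qquad \chi_J(T)=H(S_J^T\mid S^T_{O\setminus J},Y).$$

By the chain rule,

$$w(T)-f^T(J)=\big[f^T(O\setminus J)-H(S^T_{O\setminus J}\mid Y)\big]-\chi_J(T).$$

The bracket is the sum of the entropies of $Y$ and of the $S_j^T$, $j\in O\setminus J$, minus their joint entropy. These variables are functions of disjoint sets of nodes outside $J$. By data processing, the bracket lies between $0$ and the same quantity for those nodes, which is $(n-n(J)-k)^+$. This proves 1. It also shows that $f^T(J)-w(T)=\chi_J(T)$ when $J$ is covering.

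Let $Y'$ be $Y$ without the chosen node of $G_t$. This node is independent of $Y'$, because $O$ is covering, and it is determined by $Y'$ and $S_O^t$. Therefore $H(S_O^t\mid Y')=1+H(S_O^t\mid Y)$, which gives $w(\{t\})\ge1$. Under the hypothesis of 2, it follows that $\chi_J(\{t\})=0$ for all $t\in T$. Finally, $\chi_J(T)\le\sum_{t\in T}\chi_J(\{t\})=0$. ∎

All our codes come from the following proposition. We work over the algebraic closure $\mathbb F$ of a finite field $F$, so finitely many nonempty Zariski-open conditions on an affine space can be met simultaneously. The resulting code is defined over a finite extension of $F$, and hence it is linear over $F$.

**Proposition 3.** *Let $\ell\ge 1$, and let $U_1,\dots,U_\rho$ be subspaces of a space $X$ such that*

$$\dim\bigcap_{j\in J}U_j\le(r-n(J))^+\,\ell\quad\text{for every set }J\text{ of racks},\tag{2}$$

*where the empty intersection is $X$. For each rack $v$, let $W_v\subseteq X$ be a subspace with $W_v\cap U_v=0$. Then there is a linear MDS code with $\ell$ symbols per node in which each node of rack $v$ is repaired with at most*

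$$\max\{\ell,\dim W_v\}-\dim(W_v\cap U_j)$$

*symbols from each rack $j\neq v$.*

*Proof:* If $\dim W_v>\ell$, replace $W_v$ by a subspace of dimension $\ell$. This does not increase the stated bound. Enlarge $X$ to dimension $r\ell$, keeping the $U_j$. For each node $i$ of rack $j$, choose a generic linear map $\Phi_i:X\to\mathbb F^\ell$ that vanishes on $U_j$.

Fix $r$ nodes. Any $b\ge1$ of them meet a set $J$ of racks with $b\le\min\{r,n(J)\}$. By (2), the annihilators of the $U_j$, $j\in J$, span a space of dimension at least $b\ell$. Rado's theorem [22] states that independent vectors can be chosen, one from each member of a family of subspaces, if every subfamily spans a space of dimension at least its cardinality. Taking $\ell$ copies of the annihilator for each node, we see that the $r$ generic maps form an isomorphism $X\to\mathbb F^{r\ell}$. Hence the parity checks

$$\sum_i c_i\cdot\Phi_i(x)=0\qquad(x\in X)$$

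define an MDS code with contents $c_i\in\mathbb F^\ell$.

Let node $i$ lie in rack $v$. Since $W_v\cap U_v=0$, the generic map $\Phi_i$ is injective on $W_v$. It is also surjective, so it is bijective on some $\ell$-dimensional space $W'\supseteq W_v$. Rack $j$ sends the restriction to $W'$ of its part of the parity check. This is a linear form that vanishes on $W_v\cap U_j$, so it takes $\ell-\dim(W_v\cap U_j)$ symbols. The newcomer learns $c_i\cdot\Phi_i(x)$ for all $x\in W'$, and thus learns $c_i$. ∎

In the rest of this section, a layout is built from an integer polymatroid $h$. It has one distinguished rack $G_t$ for each $t\in E$, and the sizes force the amounts downloaded for $G_t$. One set of racks has exactly $r-1$ nodes. Through Proposition 2, this set forces the messages for different $t$ to overlap as much as possible. The remaining sizes then force the pattern of the overlaps to be $h$.

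### B. Relations associated with a polymatroid

Add to $E$ an element $t^*$ with $h(T\cup\{t^*\})=h(E)$ for all $T$. Then add loops (elements of rank zero), at least one, until $E=\{1,\dots,m\}$ with $m\ge35$. This does not change whether $h$ is almost entropic or almost linear over $\mathcal F$. Put

$$D=\max\{h(E),\,2^m+1\},\qquad D^*=(D+1)^{m+1}.$$

We introduce formal *variables*. Each has a value at every nonempty $T\subseteq E$, where brackets denote indicators:

$$\eta(T)=1,\qquad a(T)=h(T),\qquad q_t(T)=[t\in T]\quad(t\in E),$$

$$p_{T'}(T)=D\,[T\not\subseteq T']\quad(\emptyset\ne T'\subsetneq E),\qquad z_i(T)=1+\max_{t\in T}2^t[t\le i]\quad(1\le i\le m).$$

A *formula* is a combination of variables with nonnegative integer coefficients, and it is evaluated by linearity. We write $\varphi(t)$ for $\varphi(\{t\})$. We also put $p_t=p_{\{t\}}$, $p_E=0$, and

$$z_{m+t}=(D+1)^t(\eta+p_t)\qquad(t\in E).$$

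The *terms* are the variables and the formulas $0$, $D^*\eta$ and $z_{m+t}$. Every term $\tau$ satisfies

$$\tau(E)=\max_{t\in E}\tau(t).\tag{3}$$

For $\tau=a$, this is the purpose of $t^*$.

Consider the following *relations*.

- (R1) $\xi\preceq\xi(T)\eta+p_T$, for every variable $\xi$ and every nonempty $T$.
- (R2) $\sum_{t\in T}b_tq_t\preceq a$, for every nonempty $T$, where $b_t=h(T\cap[1,t])-h(T\cap[1,t-1])$.
- (R3) $\eta\preceq z_1$, and $z_i\preceq z_{i+1}$ for $1\le i<m$.
- (R4) For each of the terms $D^*\eta$ and $z_{m+t}$, the sum of its variables, with multiplicities, is $\preceq$ that term.

Each side of a relation is regarded as a multiset of terms. Multiples are written out as repeated variables, except on the right of (R4), which is a single term. We pad all sides with the term $0$ to a common length $g$, and we discard the relations whose two multisets coincide.

Extend $\preceq$ to the smallest preorder on formulas that is compatible with addition and satisfies $0\preceq\varphi$ for all $\varphi$. Each relation holds numerically at each singleton; for (R2), note that $b_t\le h(\{t\})$. Hence $\varphi\preceq\psi$ implies $\varphi(t)\le\psi(t)$.

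By (R1) with $T=E$, every formula satisfies $\varphi\preceq\varphi(E)\eta$. It follows that every term, and every left side of a relation, is $\preceq D^*\eta$. It also follows that

$$\eta\preceq z_1\preceq z_2\preceq\dots\preceq z_{2m}.\tag{4}$$

A *morphism* of arrangements is a linear map that sends the $t$-th subspace into the $t$-th subspace for every $t$. If an arrangement $V^\xi$ is given for each variable, we define $V^\varphi$ for formulas by direct sums.

**Proposition 4.** *Let $h$ be almost linear over $\mathcal F$. Along a sequence of integers $d\to\infty$, there are arrangements $V^\xi$ over a field in $\mathcal F$ with the following properties:*

1. *$\dim V^\xi=\xi(E)d+o(d)$ and $\dim V_t^\xi=\xi(t)d+o(d)$;*
2. *all subspaces of $V^\eta$ and $V^{p_t}$ are the whole space, except that $V^{p_t}_t=0$;*
3. *if $\varphi\preceq\psi$, there is an injective morphism $V^\varphi\to V^\psi$.*

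*Proof:* Taking direct sums of copies, choose $V^a$ with a rank function within an integer $d'=o(d)$ of $dh$. We may assume that loops have the zero subspace and that $V^a$ is the sum of its subspaces. For any other variable $\xi$, put $d_\xi=d-2d'$ if $\xi$ is some $q_t$, and $d_\xi=d+d'$ otherwise. Let $V^\xi$ have dimension $\xi(E)d_\xi$, and let $V_t^\xi$ be spanned by its first $\xi(t)d_\xi$ basis vectors. Then 1 and 2 hold.

It suffices to check 3 for the relations. For (R1), the space $\sum_{t\in T}V_t^\xi$ has dimension at most $\xi(T)(d+d')$. Embed it in $V^{\xi(T)\eta}$, and embed a complement of it in $V^{p_T}$. This is a morphism, because for $t\notin T$ the $t$-th subspace of the target is the whole target.

For (R2), go through $t\in T$ in increasing order. Choose $b_t(d-2d')$ vectors of $V_t^a$ that are independent modulo the preceding subspaces. For (R3), use inclusions. The two sides of (R4) are the same formula. ∎

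### C. From relations to rack sizes

We choose distinct positive integers, called *slots*: one slot $e_\tau$ for each term, and two slots $e_I,e'_I$ for each relation $I$. The *left multiset* of $I$ consists of $e_I$ and the slots of its left terms. The *right multiset* consists of $e'_I$ and the slots of its right terms. We require two properties.

- (S1) The sum of any two slots, equal or not, exceeds every slot.
- (S2) The two multisets of $I$ have the same sum, and no other multiset of slots has this sum.

To obtain them, first let the $e_\tau$ and $e_I$ be a basis of a free abelian group, and define $e'_I$ by the equality in (S2). A multiset of $g+1$ of these vectors with the sum in question contains exactly one of $e_I,e'_I$, and no vector of another relation. So it is the left or the right multiset. Now apply a homomorphism to $\mathbb Z$ that is injective on the set of sums of $g+1$ vectors. Finally, add the same large constant to every slot. This gives (S1) and excludes multisets of other cardinalities.

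Let $\Theta$ be a large integer, and put $\theta_i=\Theta^{2m+i}$. We define *classes* $s$, each with a size $\operatorname{sz}(s)$ and a formula $\varphi_s$.

| Class | Size | Formula |
|---|---|---|
| $Z_i$, for $1\le i\le2m$ | $\Theta^i$ | $z_i$ |
| $P_e$, for each slot $e$ | $e\theta_3$ | $eD^*\eta$ |
| $L_\tau$, for each term $\tau$ | $e_\tau\theta_3+\theta_1$ | $e_\tau D^*\eta+\tau$ |
| $R_u$, for $u$ from $1$ to the largest slot | $e\theta_3+(u-e)\theta_2$ | $uD^*\eta$ |

In the last row, $e$ is the largest slot smaller than $u$, or $0$ if there is none. Write $P_\tau$ for $P_{e_\tau}$. Multisets of classes are written as sums, and their sizes and formulas are defined additively.

A *comparison* is one of the following pairs $(K,K')$ of multisets:

$$\Big(P_{e_I}+\sum_{\tau\text{ left}}L_\tau,\ \ P_{e'_I}+\sum_{\tau\text{ right}}L_\tau\Big)\ \text{ for a relation }I,\qquad (P_{z_i}+Z_i,\ L_{z_i})\ \text{ for }i\le2m.$$

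For each comparison, add a class $\langle K\rangle$ with the size and the formula of $K$. Let $s^*$ be a class of largest size among those defined so far. Add a last class $\top$, of size $\theta_4$ and with formula $\varphi_{s^*}$. Put

$$K_t=2\top+Z_{m+t}\qquad(t\in E).$$

A *target* is a single class or one of the multisets $K_t$.

**Proposition 5.** *If $\Theta$ is large enough, then $\varphi_{K_0}\preceq\varphi_K$ for every target $K_0$ and every multiset $K$ with $\operatorname{sz}(K)\ge\operatorname{sz}(K_0)$.*

*Proof:* In $K$ and $K_0$, replace each class of the form $\langle\cdot\rangle$ by its constituents. Every class has formula $\succeq\eta$, and $\varphi_{K_0}\preceq\varphi_{K_0}(E)\eta$. We may therefore assume that $K$ has fewer than $\varphi_{K_0}(E)$ members, a number bounded independently of $\Theta$. For large $\Theta$ there are then no carries in base $\Theta$, and sizes are compared lexicographically.

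Suppose first that $\top$ occurs in neither multiset. Let $(i,j)$ and $(i_0,j_0)$ be the coefficients of $\theta_3$ and $\theta_2$ in the sizes of $K$ and $K_0$. Then $i\ge i_0$, the number $i$ is a sum of slots, and $\varphi_K\succeq(i+j)D^*\eta$.

Let $K_0=R_u$. If $i=i_0$, then $j\ge j_0$. If $i>i_0$, then $i\ge u$, by (S1) and the definition of $R_u$. In both cases $i+j\ge u$, as required.

For the other targets, $j_0=0$ and $\varphi_{K_0}\preceq(i_0+1)D^*\eta$. So we may assume that $i=i_0$ and $j=0$. Then $K$ contains no class $R_u$, and its slots add up to $i_0$. There are five cases.

- If $K_0=P_e$, there is nothing more to prove.
- If $K_0=Z_b$, then $K$ contains some $Z_{b'}$ with $b'\ge b$, and (4) applies.
- If $K_0=L_\tau$, the only slot of $K$ is $e_\tau$, by (S1). The coefficient of $\theta_1$ shows that $K$ contains $L_\tau$.
- If $K_0=P_{z_b}+Z_b$, then in the same way $K$ contains $L_{z_b}$, or it contains $P_{z_b}+Z_{b'}$ with $b'\ge b$.
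- If $K_0$ comes from a relation $I$, the slots of $K$ form one of the two multisets of $I$, by (S2). The coefficient of $\theta_1$ is at least $g$, so all $g$ slots of terms are occupied by classes $L_\tau$. Thus $K$ contains one side of the comparison, and the relation $I$ applies.

In particular, $\varphi_s\preceq\varphi_{s^*}=\varphi_\top$ for every class $s$.

In general, $K$ has at least as many copies of $\top$ as $K_0$. Cancel the common copies. What remains of the target is empty or a single class. If a copy of $\top$ remains in $K$, we are done. Otherwise the first part applies. ∎

Fix such a $\Theta$. We now consider real vectors $x=(x_s)$ indexed by the classes. For nonempty $T$, define $x^T$ by $x_s^T=\varphi_s(T)$.

A *rule* is a pair $(s,K)$ from the lists below. In every rule, $\operatorname{sz}(K)\ge\operatorname{sz}(s)$. Its *slack* is the linear form $\delta(x)=x(K)-x_s$, and the rule is *tight* at $x$ if $\delta(x)=0$. The *equality rules* are:

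- $(R_u,R_1+P_{u-1})$ if $u-1$ is a slot, and $(R_u,R_1+R_{u-1})$ for the other $u\ge2$;
- $(R_e,P_e)$ for every slot $e$;
- $(P_\tau,L_\tau)$ for $\tau=0$, and $(L_\tau,P_\tau+R_1)$ for $\tau=D^*\eta$;
- $(s^*,\top)$, and $(\langle K\rangle,K)$ for every comparison $(K,K')$;
- $(\langle K\rangle,K')$ for the comparisons that come from (R4) or from some $Z_i$.

The remaining rules are $(\langle K\rangle,K')$ for the other comparisons and $(P_\tau,L_\tau)$ for the other terms. The use of a staircase such as $R_u$ to make a subadditive function rigid is in the spirit of the two-slope functions of Gomory and Johnson [24].

The two sides of an equality rule have the same formula, so these rules are tight at every $x^T$.

Conversely, suppose that all equality rules are tight at $x$, and put $y_\tau=x(L_\tau)-x(P_\tau)$. The first two items give $x(R_u)=u\,x(R_1)$ and $x(P_e)=e\,x(R_1)$. The third gives $y_0=0$ and $x(R_1)=y_{D^*\eta}$. By the fourth item and (S2), the rule $(\langle K\rangle,K')$ of a relation has slack

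$$\sum_{\tau\text{ right}}y_\tau-\sum_{\tau\text{ left}}y_\tau.\tag{5}$$

The last item then shows that, for every class $s$,

$$x_s\text{ is the value of }\varphi_s\text{ when each variable }\xi\text{ is replaced by }y_\xi.\tag{6}$$

**Proposition 6.** *There are linear forms $\mu(x)=\sum_s\mu_sx_s$, with positive integer coefficients, and $c(x)=\sum_sc_sx_s$, with integer coefficients, such that:*

1. *$\mu(x^t)$ has the same value $\mu_0$ for all $t\in E$, and $\mu(x^E)=12\mu_0$;*
2. *$c(x^t)=-2x^t(\top)$ for all $t$;*
3. *for each $t$ there is an identity*
$$c(x)+x(K_t)=\lambda_t\,\mu(x)+\sum_\delta\omega^t_\delta\,\delta(x),\tag{7}$$
*where $\lambda_t>0$, $\omega_\delta^t\ge0$, and $\delta$ runs over the slacks of the rules that are tight at $x^t$. The slacks with $\omega_\delta^t>0$ vanish simultaneously only at multiples of $x^t$.*

*Proof:* Give weight $1$ to all classes other than $Z_1,\dots,Z_m$, and let $\Gamma_t$ be their total value at $x^t$. For a large integer $\Gamma$, put $\pi_t=(\Gamma-\Gamma_t)/2^t$ and $\pi_{m+1}=0$. Give $Z_i$ the positive weight $\pi_i-\pi_{i+1}$. Then

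$$\mu(x^t)=\Gamma_t+\pi_1+2^t\pi_t=\Gamma+\pi_1=\tfrac32\Gamma+O(1),\qquad \mu(x^E)=\tfrac{m+2}2\Gamma+O(1).$$

Since $m\ge35$, the ratio $\mu(x^E)/\mu(x^t)$ exceeds $12$ for large $\Gamma$. Increasing the weight of $R_1$ adds the same amount to all these values, so a rational increase makes the ratio exactly $12$. Clearing denominators gives 1.

Put $\lambda_t=(D+1)^t/\mu_0$. Suppose that the equality rules are tight at $x$. By (6),

$$x(Z_{m+t})-\lambda_t\mu(x)=\lambda_t\sum_s\mu_s\big[x_s^t(y_\eta+y_{p_t})-x_s\big].$$

Write $\varphi_s=\sum_\xi k_\xi\xi$. The bracket equals

$$\sum_{\xi\ne\eta}k_\xi\big(\xi(t)y_\eta+y_{p_t}-y_\xi\big)+\Big(x_s^t-\sum_{\xi\ne\eta}k_\xi\Big)y_{p_t}.$$

The last coefficient is nonnegative. This is immediate for the classes in the table, and it follows by additivity for the others. By (5), each expression in the first sum is zero or the slack of (R1) with $T=\{t\}$. Also, $y_{p_t}$ is the slack of $(P_{p_t},L_{p_t})$. All these rules are tight at $x^t$. If all the brackets vanish, then $x$ is a multiple of $x^t$.

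For arbitrary $x$, the form $x(Z_{m+t})-\lambda_t\mu(x)$ is therefore this nonnegative combination of slacks, plus some linear combination of the slacks of the equality rules. Let $\delta_0$ be the sum of the slacks of the equality rules. For a large integer $\kappa$, adding $\kappa\delta_0$ makes all their coefficients positive, for every $t$. The form $c(x)=\kappa\delta_0(x)-2x(\top)$ then satisfies 2 and 3. ∎

### D. The layout and its optimal downloads

Let $N$ be an integer that is large compared with all the quantities fixed so far. Put

$$\sigma=N\sum_s\mu_s\operatorname{sz}(s),\qquad \nu_s=N\mu_s-c_s-\sum_{t\in E}(\text{multiplicity of }s\text{ in }K_t).$$

The layout $\mathcal L(h)$ has the following racks.

| Kind | Class | Number of racks | Nominal size |
|---|---|---|---|
| small | $s$ | $N\mu_s$ | $\operatorname{sz}(s)$ |
| medium | $A$, $B$, $C$ | $N$ of each | $7\sigma$, $4\sigma$, $3\sigma$ |
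| big, with target $s$ | $\bar s$ | $\nu_s$ | $12\sigma-\operatorname{sz}(s)$ |
| big, with target $K_t$ | $G_t$ | $1$ | $12\sigma-\operatorname{sz}(K_t)$ |

Let $\rho$ be the number of racks, and put $\Lambda=\rho+12$. The number of nodes of a rack is $\Lambda$ times its nominal size, **except that each rack of class $A$ has one node less**. Choose $k$ so that $r=12\sigma\Lambda$. Let $Q$ be the set of all small racks, whose total nominal size is $\sigma$.

Give the classes $A,B,C$ the *weights* $6,4,3$. Every target has size at most $\sigma$. Among the multisets of medium classes of weight at most $11$, only $2B+C$ and $A+B$ reach nominal size $11\sigma$, and both have exactly this size. Hence a set of racks is covering if and only if one of the following holds.

- (C1) It contains a big rack and another rack that is not small.
- (C2) It consists of a big rack with target $K_0$ and of small racks of total nominal size at least $\operatorname{sz}(K_0)$.
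- (C3) Its medium racks have total weight at least $12$.
- (C4) It has the form $2B+C+Q$.

Moreover, a set of the form $A+B+Q$ has exactly $r-1$ nodes. Every other noncovering set has at most $r-\Lambda$ nodes.

For a vector $x$, let $\beta[x]$ take the value $x_s$ on the small racks of class $s$, the values $\frac12,\frac13,\frac14$ on $A,B,C$, and the value $1-x(K_0)$ on a big rack with target $K_0$. Put $\varepsilon_0=1/(12N\mu_0)$. Fix $\varepsilon_1>0$, independent of $N$, such that $\varepsilon_1x^t(K_0)\le\frac14$ for all $t$ and all targets $K_0$.

For $\varepsilon_0\le\varepsilon\le\varepsilon_1$, the vector $\beta[\varepsilon x^t]$ gives value at least $1$ to every covering set. Indeed, (C1) and (C3) are immediate, (C2) follows from Proposition 5, and (C4) holds because $Q$ has value $N\varepsilon\mu_0\ge\frac1{12}$.

Call a vector *symmetric* if it is constant on each class. Averaging an optimal solution of (1) over each class gives a symmetric optimal solution.

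**Proposition 7.** *If $N$ is large enough, the following hold.*

1. *For $v=G_t$, the only symmetric optimal solution of (1) is $\beta[\varepsilon_0x^t]$, restricted to the racks other than $v$.*
2. *For any other medium or big rack $v$, there is an optimal solution with $\beta(Q)\ge1$.*

*Proof:* Let $\beta$ be symmetric, let $x$ be its part on the small classes, and write $\Delta(J)=\beta(J)-1$. By the definition of $\nu_s$,

$$\sum_j\beta_j=\text{const}+\sum_s\nu_s\Delta(\bar s+s)+\sum_t\Delta(G_t+K_t)+\tfrac N2\Delta(2A)+\tfrac N3\Delta(3B)+\tfrac N4\Delta(4C)+c(x).\tag{8}$$

For $v=G_t$, we subtract $\beta(G_t)=1+\Delta(G_t+K_t)-x(K_t)$. This removes the term of $G_t$ and replaces $c(x)$ by the left side of (7). In the right side of (7), substitute

$$\delta(x)=\Delta(\bar s+K)-\Delta(\bar s+s)\quad\text{for a rule }(s,K),$$

$$N\mu(x)=\tfrac1{12}+\Delta(2B+C+Q)-\tfrac23\Delta(3B)-\tfrac14\Delta(4C).$$

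The negative coefficients so introduced are bounded independently of $N$. For large $N$, they are absorbed by the coefficients in (8), which remain positive.

The objective is thus a constant plus a positive combination of values $\Delta(J)$, for covering sets $J$ that avoid $G_t$. All these values vanish at the feasible point $\beta[\varepsilon_0x^t]$, so they vanish at every symmetric optimum. By Proposition 6, $x$ is then a multiple of $x^t$. The equation $N\mu(x)=\frac1{12}$ gives $x=\varepsilon_0x^t$, and the vanishing of the terms in (8) determines the other coordinates. This proves 1.

Now let $v$ be medium or of class $\bar s$. In the second case, $\beta_v=1+\Delta(\bar s+s)-x_s$. In both cases, the objective is a constant, plus a positive combination of the values $\Delta(J)$ in (8), plus a form $c'(x)$ equal to $c(x)$ or to $c(x)+x_s$.

At the feasible point $\beta[\varepsilon_1x^1]$, the values $\Delta(J)$ in (8) vanish. Moreover, $c'(\varepsilon_1x^1)\le-\varepsilon_1x^1(\top)$ by Propositions 5 and 6, and this bound is negative and independent of $N$. On the other hand, a symmetric feasible point with $\beta(Q)<1$ has all its small coordinates in $[0,1/N]$, so $c'(x)\ge-\sum_s|c_s|/N$. For large $N$, such a point is not optimal. ∎

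Every requirement on the slots and on $\Theta,\Gamma,\kappa,N$, including one more on $N$ in the next proof, is met beyond a computable bound. Hence $\mathcal L(h)$ can be computed from $h$.

### E. The MSR point of the layout

**Theorem 1.** *Let $h$ be an integer polymatroid, and let $\mathcal F$ be a nonempty set of finite fields.*

1. *If the MSR point of $\mathcal L(h)$ is achievable by arbitrary codes, then $h$ is almost entropic.*
2. *The MSR point of $\mathcal L(h)$ is achievable by codes that are linear over fields in $\mathcal F$ if and only if $h$ is almost linear over $\mathcal F$. In this case, the codes can be taken to be MDS.*

*Proof:* **Necessity.** Suppose that the MSR point is achievable. Choose a node in each $G_t$, and apply Proposition 2. Let $\bar f^T$ be obtained by averaging $f^T$ over each class.

By Proposition 1, the entropies of the messages sent to $G_t$ form an optimal solution of (1). By Proposition 7, $\bar f^{\{t\}}$ agrees with $\beta[\varepsilon_0x^t]$.

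Let $J$ be a multiset of classes, without any $G_t$, that describes covering sets of racks. Then $\bar f^T(J)$ is the average of $f^T$ over these sets. If $\bar f^{\{t\}}(J)=1$, each of these sets has value exactly $1$, because none has a smaller value. So Proposition 2 gives

$$\bar f^T(J)\ge w(T),\quad\text{with equality if }\beta[\varepsilon_0x^t](J)=1\text{ for all }t\in T.\tag{9}$$

Let $\hat x^T$ be the part of $\bar f^T/\varepsilon_0$ on the small classes. It is monotone in $T$, and $\hat x^{\{t\}}=x^t$. For a rule $(s,K)$, apply (9) to $\bar s+K$ and to $\bar s+s$. We obtain

$$\delta(\hat x^T)\ge0,\quad\text{with equality if the rule is tight at }x^t\text{ for all }t\in T.\tag{10}$$

In particular, all equality rules are tight at every $\hat x^T$.

Next, apply (9) with $T=E$ to $2A$, $3B$, $4C$ and $2B+C+Q$. The values of $\bar f^E$ on $A$, $B$, $C$ and $Q$ are $w(E)$ times $\frac12$, $\frac13$, $\frac14$ and $\frac1{12}$, respectively. The sets $A+B+Q$ have $r-1$ nodes, so part 1 of Proposition 2 gives $w(E)\le\frac{11}{12}w(E)+1$. Therefore

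$$N\varepsilon_0\,\mu(\hat x^E)=\frac{w(E)}{12}\le1=N\varepsilon_0\,\mu(x^E).$$

On the other hand, monotonicity and (3) give $\hat x_s^E\ge\max_tx_s^t=x_s^E$ for the classes $Z_i$, $P_e$, $L_\tau$ and $R_u$. The equality rules extend the inequality $\hat x_s^E\ge x_s^E$ to the remaining classes. Since every $\mu_s$ is positive, $\hat x^E=x^E$.

It follows that $\hat x_s^T$ does not depend on the nonempty set $T$ when $\varphi_s$ is a multiple of $\eta$. Put $y_\tau^T=\hat x^T(L_\tau)-\hat x^T(P_\tau)$. Then $y_\tau^T$ is monotone in $T$, and $y_\eta^T=1$. In particular, $y_{q_t}^T\ge1$ for $t\in T$. By (10) for the rule $(P_{p_T},L_{p_T})$, we also have $y_{p_T}^T=0$. Now (5) and (10), applied to (R2) and to (R1) with $\xi=a$, give

$$h(T)=\sum_{t\in T}b_t\le\sum_{t\in T}b_t\,y_{q_t}^T\le y_a^T\le h(T)\,y_\eta^T+y_{p_T}^T=h(T).$$

Let $t_0$ be a loop. For every $T$,

$$\varepsilon_0h(T)=\bar f^{T\cup\{t_0\}}(L_a)-\bar f^{\{t_0\}}(L_a).$$

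The right side is the average of $H(S_j^T\mid S_j^{t_0})$ over the racks $j$ of class $L_a$. Hence $h$ is almost entropic.

For a linear code, each of these conditional entropy functions is the rank function of a quotient arrangement, times a factor that does not depend on $j$. Their average is a multiple of the rank function of the direct sum. So if the codes are linear over fields in $\mathcal F$, then $h$ is almost linear over $\mathcal F$.

**Sufficiency.** Take the arrangements of Proposition 4, and extend the scalars to the algebraic closure $\mathbb F$. We construct the data of Proposition 3, starting with the part that serves the racks $G_t$.

Give each small rack $j$ of class $s$ its own copy $V^j$ of $V^{\varphi_s}$. Put

$$V=\bigoplus_{j\in Q}V^j,\qquad \ell=\dim V,\qquad X_0=V\otimes\mathbb F^{12},\qquad W_{G_t}=V_t\otimes\mathbb F^{12}.$$

The subspaces $W_{G_t}$ make $X_0$ an arrangement. By Proposition 6, both $\ell$ and $\dim W_{G_t}$ equal $d/\varepsilon_0+o(d)$.

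Fix a nonzero linear form $\pi$ on $\mathbb F^{12}$, and define subspaces $U_j^0\subseteq X_0$ as follows.

- For a small rack $j$, take the kernel of the map $X_0\to V^j$ given by the projection tensored with $\pi$.
- For a medium rack, take $V\otimes U'_j$, where $U'_j\subseteq\mathbb F^{12}$ is generic and its codimension is the weight of the rack.
- For a rack of class $\bar s$, take the image of a generic morphism $V^{\varphi_s}\to X_0$.
- For $G_t$, take the image of a map $V^{\varphi_{K_t}}\to X_0$ that is generic among the linear maps respecting all subspaces except possibly the $t$-th.

We claim that $\bigcap_{j\in J}U_j^0=0$ for every covering $J$. The intersection over $Q$ is $V\otimes\ker\pi$. Counting codimensions in $\mathbb F^{12}$ proves the claim for (C3) and (C4). It also shows that the intersection over a set $A+B+Q$ has dimension exactly $\ell$.

The conditions for (C1) and (C2) follow from the injectivity of certain linear maps. Injectivity is an open condition, so it suffices to meet each condition by one choice of morphisms.

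For (C2), let $J'$ be the set of small racks involved. Propositions 4 and 5 give an injective morphism $V^{\varphi_{K_0}}\to\bigoplus_{j\in J'}V^j$. Tensor it with a vector outside $\ker\pi$. The resulting morphism into $X_0$ is injective modulo $\bigcap_{j\in J'}U_j^0$.

For (C1), consider the summand of $X_0$ that comes from the racks of class $R_1$. All its subspaces are the whole summand, so every linear map into it is a morphism. Its dimension is at least $12Nd$, and the subspace of a medium rack meets it in codimension at least $3Nd$. Take $N>\varphi_{K_0}(E)$ for all targets, so that $\dim V^{\varphi_{K_0}}\le Nd$ for large $d$. There is then room for an injective image that avoids the subspace of a given medium rack, and for two injective images that meet trivially. This proves the claim.

We also need $W_{G_t}\cap U^0_{G_t}=0$. The racks of class $L_{p_t}$ contribute to $X_0$ a sum of copies of $V^{p_t}$, of dimension at least $12Nd$. This summand meets $W_{G_t}$ trivially, and it lies in $W_{G_{t'}}$ for all $t'\ne t$. Any injection into it is an admissible map for $G_t$ that is injective modulo $W_{G_t}$. Hence the generic map has the same property.

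Now let $v$ be any rack other than the $G_t$. Take an optimal solution $\beta$ of (1), with $\beta(Q)\ge1$ if $v$ is not small, as Proposition 7 allows. Put $X_v=W_v=\mathbb F^\ell$ and $U_v^v=0$. For $j\ne v$, let $U_j^v\subseteq X_v$ be generic of codimension $\min\{\ell,\lceil\beta_j\ell\rceil\}$. The intersection of the $U_j^v$ over $J$ is zero if $v\in J$ or $\beta(J)\ge1$. In particular, it is zero for every covering set and for every set that contains $Q$.

Put $X=X_0\oplus\bigoplus_vX_v$ and $U_j=U_j^0\oplus\bigoplus_vU_j^v$. We have verified (2) for the covering sets and for the sets $A+B+Q$. For all other sets it holds because $\dim X\le(12+\rho)\ell=\Lambda\ell$. So Proposition 3 gives an MDS code.

It remains to count the downloads. For a rack $v$ other than the $G_t$, the bandwidth is at most $\gamma_v+\rho/\ell$. For $G_t$, we count up to errors $o(\ell)$.

- A small rack of class $s$ sends $x_s^td$ symbols.
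- A medium rack sends $\ell/2$, $\ell/3$ or $\ell/4$ symbols, according to its class.
- For another big rack $j$, with target $K_0$, the space $W_{G_t}\cap U_j$ contains the injective image of $V_t^{\varphi_{K_0}}$. So this rack sends at most $\ell-x^t(K_0)d$ symbols.

Since $d/\ell\to\varepsilon_0$, these amounts divided by $\ell$ tend to $\beta[\varepsilon_0x^t]$, which is optimal by Proposition 7. ∎

## IV. Analysis

Under functional repair, the MSR point of every layout is attained, and it is found by solving (1). Under exact repair, the situation is the following.

**Theorem 2.** *No algorithm decides, given a layout $(k;n_1,\dots,n_\rho)$, whether its MSR point is achievable. The same holds for achievability by linear codes, or by linear MDS codes, over finite fields of unrestricted characteristic.*

*Proof:* Given a word, compute the matroids $h$ of Theorem A and their layouts $\mathcal L(h)$. If the word is nontrivial, Theorem 1 shows that the MSR point of one of these layouts is achievable by linear MDS codes. If the word is trivial, it shows that none of these points is achievable by any codes. An algorithm for any of the three problems would therefore solve the word problem. ∎

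Consequently, no finite linear program that is computable from the layout describes the exact-repair region of every layout. This applies in particular to the bound given by the Shannon inequalities, which determines the region studied in [6]. Theorem 1 also gives specific layouts with properties that do not occur for equal racks.

**Corollary.**

1. *There are a layout and a number $\epsilon>0$ such that every exact-repair code, linear or not, either has $\alpha\ge1+\epsilon$ or has a node in some rack $v$ with bandwidth at least $\gamma_v+\epsilon$.*
2. *There is a layout whose MSR point is achievable by linear codes in characteristic two, but not in odd characteristic. There is another for which the opposite holds.*

*Proof:* The Vámos matroid violates the Zhang–Yeung inequality [15], so it is not almost entropic. This gives 1.

The Fano matroid is representable in characteristic two, and it violates a linear rank inequality that is valid over all fields of odd characteristic. The non-Fano matroid has the same properties with the roles exchanged [21]. This gives 2. ∎

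Although the bound (1) cannot always be approached, it is never far from the truth. The next construction uses one tensor factor per rack, an idea taken from [5], [11].

**Theorem 3.** *For every layout and every characteristic, there is a linear MDS code in which every node of every rack $v$ has bandwidth less than $\gamma_v+2$.*

*Proof:* Let $\beta\ge0$ be a rational vector of minimum sum such that $\beta(J)\ge1$ for all covering $J$. Then $\beta_j\le1$ for all $j$. Any solution of (1), extended by $\beta_v=1$, satisfies these constraints. Hence $\sum_j\beta_j\le\gamma_v+1$ for every $v$.

Let $\varepsilon$ be the least positive number such that $\varepsilon\,|\{j:\beta_j\le\varepsilon\}|\ge1$. It is rational and at most $1$. By minimality, $\varepsilon\,|\{j:\beta_j<\varepsilon\}|\le1$. Put $\beta'_j=\max\{\beta_j,\varepsilon\}$. Then $\sum_j\beta'_j\le\gamma_v+2$ for every $v$.

Every set $J$ satisfies

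$$\beta'(J)+\varepsilon\,(r-n(J))^+\ge1.\tag{11}$$

To see this, add racks with $\beta'_j=\varepsilon$ to $J$, until the set is covering or contains all such racks. At most $(r-n(J))^+$ racks are added, and in both cases the final set has value at least $1$.

Write $\varepsilon=a/c$ and $\beta'_j=b_j/c$ with integers $a,b_j,c$. Let $X=(\mathbb F^c)^{\otimes(\rho+1)}$, with factors numbered $0,\dots,\rho$. Let $U_j$ be a generic subspace of codimension $cb_j$ in the product of the factors $0$ and $j$, tensored with all the other factors. Let $W_v$ be obtained from $X$ by replacing factor $v$ by a fixed subspace of dimension $a$. Put $\ell=\dim W_v=ac^\rho$.

Since $a\le b_v$, we have $W_v\cap U_v=0$. For $j\ne v$, the two subspaces are defined on different factors, so $\dim(W_v\cap U_j)=(1-\beta'_j)\ell$.

The dimension of an intersection of the $U_j$ is smallest for the generic choice. It is therefore at most its value when each $U_j$ is defined by a generic subspace of codimension $b_j$ in factor $0$ alone. Together with (11), this gives

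$$\dim\bigcap_{j\in J}U_j\le(1-\beta'(J))^+c^{\rho+1}=\frac{(1-\beta'(J))^+}{\varepsilon}\,\ell\le(r-n(J))^+\ell.$$

Proposition 3 now gives bandwidth at most $\sum_{j\ne v}\beta'_j<\gamma_v+2$. ∎

If the racks other than $v$ contain $q\ge 1$ disjoint covering sets, then $\gamma_v\ge q$. In this case, the codes of Theorem 3 are within a factor $1+2/q$ of the mincut bound. So the relative loss tends to zero when the number of racks grows and $n-k$ is fixed.

## V. Conclusions

We have studied exact repair at minimum storage for racks of arbitrary sizes, with free traffic inside the racks and with all other racks as helpers. The rack sizes alone encode the approximate linear representation problem of any integer polymatroid. As a result, the asymptotic achievability of the MSR point is undecidable, exact repair can be strictly more expensive than functional repair, and the answer for linear codes can depend on the characteristic. The mincut bound nevertheless remains correct up to less than two node contents.

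The layouts of the reduction are very large and use many different sizes. Our results do not determine the smallest layout whose MSR point is not achievable, nor whether the problem is decidable when the number of different sizes is bounded. They also leave open whether nonlinear codes can achieve an MSR point that linear codes cannot, and what happens when traffic inside a rack has positive cost.
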